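# Plane Reproduction from a Single Gradient Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Gropp et al. (2020) showed that a linear model, trained by gradient descent on a nearly planar point cloud with an Eikonal penalty, almost surely recovers an approximate signed distance function to the plane. Their proof classifies the critical points and then invokes a consequence of the stable manifold theorem. Elementary proofs for an equivalent eigenvector problem exist, but they control the direction and the length of the iterate in separate stages.

We give a proof with one stage. Expanding the squared norm of the gradient shows that the excess loss, divided by one coordinate of the iterate, contracts at every step. The argument is self-contained, needs no knowledge of the saddle points, and gives a linear rate from the first iteration.

## 1. Introduction

Implicit geometric regularization (Gropp et al., 2020) fits a function to a point cloud $\mathcal X=\{x_1,\dots,x_N\}\subset\mathbb R^d$, $d\ge2$, by penalizing its values on $\mathcal X$ and the deviation of its gradient from unit length. For the linear model $f(x;w)=w^Tx$, the loss they analyze is

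$$\ell(w)=w^TAw+\lambda\big(\|w\|^2-1\big)^2,\qquad A=\sum_{i=1}^N x_ix_i^T, \tag{1}$$

and training is the iteration

$$w^{k+1}=w^k-\alpha\nabla\ell(w^k). \tag{2}$$

Their main result, Theorems 1 and 2 of that paper, is called *plane reproduction*. If $\mathcal X$ lies near a hyperplane, then $\ell$ has two global minima, both close to unit normals of the hyperplane. Randomly initialized descent with a small step avoids all other critical points and converges to one of these two.

The obstacle to a short proof is that the loss can stall near a saddle for arbitrarily long. However, while the loss stalls, the coordinate of $w^k$ along the minimizers grows. We show that these two effects compensate for each other at every step.

This paper contributes:

- A proof of convergence that consists of one algebraic inequality, the usual descent estimate, and a division.
- Direct proofs of the other claims in the original analysis. Avoidance of the bad critical points is obtained for every step size, and the gradient flow theorem is extended to noisy data.

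## 2. Method

Let $0\le\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $A$, and let $u$ be a unit eigenvector for $\lambda_1$. We keep the hypotheses of Gropp et al.,

$$\lambda_1<\lambda_2,\qquad \lambda>\lambda_1/2. \tag{3}$$

A *random initialization* is one whose distribution has a density on $\mathbb R^d$.

**Completing the square.** Put

$$a=2\lambda-\lambda_1>0,\qquad B=A-\lambda_1I,\qquad s(w)=2\lambda\|w\|^2-a .$$

The matrix $B$ is positive semidefinite with kernel $\mathbb Ru$. Up to an additive constant, $\ell$ equals

$$E(w)=w^TBw+\frac{s(w)^2}{4\lambda}. \tag{4}$$

Both terms are nonnegative, and they vanish together exactly at $\pm v$, where

$$v=\sqrt{1-\frac{\lambda_1}{2\lambda}}\;u .$$

So $\pm v$ are the global minima, and $E=\ell-\min\ell$ is the *excess loss*. Its sublevel sets are compact. Writing $p(w)=u^Tw$, we have

$$\nabla\ell=2(Bw+sw),\qquad u^T\nabla\ell=2sp. \tag{5}$$

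**The contracting ratio.** By (5), a gradient step multiplies $p$ by exactly $1-2\alpha s$. We will show that it multiplies $E$ by at most $1-2\alpha s-\alpha\mu$, where

$$\mu=\min\{\lambda_2-\lambda_1,\;2a\}>0 .$$

Hence $E/|p|$ contracts, whatever the sign of $s$.

## 3. Previous work and discussion

Up to a constant, (1) equals $\lambda\|ww^T-M\|_F^2$ with $M=I-A/(2\lambda)$. The relevant literature therefore includes that on rank-one matrix approximation, where convergence is also known. Our contribution is the proof.

**Strict saddles.** Gropp et al. compute the Hessian at each critical point and apply the saddle avoidance theorem of Lee et al. (2016). That theorem rests on the stable manifold theorem. It also assumes a globally Lipschitz gradient, so a quartic loss requires an additional argument. We use no result of this kind.

**Direction, then length.** The closest elementary proof is that of Gao, Li and Lu (2021, Lemma 3.2), which gives convergence from starting points not orthogonal to $u$. It has four parts: an invariant ball, a power-method contraction of the angle to $u$, an eventual lower bound on the length, and a perturbed scalar recursion for $p$. The signal-to-noise analysis of Y. Chen et al. (2019), as presented by H. Chen et al. (2023, Section 2.1), also treats the angle first and the length afterwards. Jedra and Shah (2025) prove global linear convergence for a different iteration, whose step is scaled by $\|w\|^{-2}$.

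Dividing by $p$ is an idea we take from the power-method arguments. Their numerator is the length of the component of $w$ orthogonal to $u$, so their ratio sees only the direction. With $E$ as the numerator, one contraction controls direction and length together. The lower bound and the scalar recursion disappear, and boundedness follows from the descent estimate.

**Gradient domination.** Combining a descent estimate with $\|\nabla\ell\|^2\ge cE$ is the method of Polyak (1963). No such inequality with $c>0$ can hold at a saddle. For eigenvector problems it has accordingly been used on regions around the optimum (Zhang et al., 2016; Alimisis and Vandereycken, 2022). Our inequality holds on all of $\mathbb R^d$, with a coefficient that changes sign and whose variable part matches the growth of $p$. To our knowledge, this cancellation has not been used before.

**Other related ideas.** Li, Lu and Wang (2018) observe and use the fact that $u$ is an unstable direction at every saddle, as we do in Theorem 2(b). Carmon and Duchi (2016) combine descent with the preserved sign of an eigenvector coordinate for cubic-regularized quadratics. The appendix of Gropp et al. treats noise-free gradient flow with a Liapunov function, which is an increasing function of $\|w-v\|^2/p$. It thus has our denominator, but it is not applied there to discrete steps or to noise.

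## 4. Analysis of the linear model

**A gradient inequality.** Convergence rests on the following computation.

**Lemma 1.** *Everywhere on $\mathbb R^d$,*
$$\tfrac14\|\nabla\ell\|^2\ge(2s+\mu)E .$$

*Proof (Lemma 1).* Expand (5) and substitute $\|w\|^2=(s+a)/(2\lambda)$:

$$\tfrac14\|\nabla\ell\|^2=\|Bw\|^2+2s\,w^TBw+\frac{s^2(s+a)}{2\lambda}
=2sE+\|Bw\|^2+2a\,\frac{s^2}{4\lambda}.$$

Each eigenvalue of $B$ is zero or at least $\mu$, so $\|Bw\|^2\ge\mu\,w^TBw$. Since also $2a\ge\mu$, the last two terms sum to at least $\mu E$. ∎

**Classification of critical points.** Call a critical point *bad* if it is not $\pm v$. The next theorem is part of the original result, but our convergence proof does not use it.

**Theorem 1.** *Assume (3). The critical points of $\ell$ are the origin and the vectors satisfying $Aw=\lambda_jw$ and $\|w\|^2=1-\lambda_j/(2\lambda)$ for some $\lambda_j<2\lambda$. The global minima are $\pm v$. At every bad critical point, $p=0$, $s<0$, and the Hessian has a negative eigenvalue.*

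In particular, the bad points are saddles or local maxima. There are at least $3$ critical points, and at most $2d+1$ if the eigenvalues below $2\lambda$ are simple. The original statement omits this proviso. It is necessary, since a repeated eigenvalue below $2\lambda$ gives a whole sphere of critical points. Nothing below requires it.

*Proof (Theorem 1).* The minima were found in (4). By (5), a nonzero $w$ is critical exactly when $Bw=-sw$. This means that $Aw=\lambda_jw$ and $s=\lambda_1-\lambda_j$ for some $j$, which gives the list. The case $j=1$ is $\pm v$. For $j\ge2$, and at the origin, we have $p=0$ and $s<0$. At such a point, (4) gives
$$E(w+tu)=E(w)+s(w)t^2+\lambda t^4,$$
whose second derivative at $t=0$ is negative. ∎

**Convergence to global minima.** Write $E_k,p_k,s_k$ for the values of $E,p,s$ at $w^k$.

**Theorem 2.** *Assume (3).*

*(a) For every $R>0$ there are $\alpha_R,C_R>0$ with the following property. If $0<\alpha\le\alpha_R$, $\|w^0\|\le R$ and $p_0\ne0$, then $w^k\to\operatorname{sign}(p_0)\,v$, and*
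$$E_k\le C_R\,\frac{E_0}{|p_0|}\,\rho^k,\qquad \rho=1-\frac{\alpha\mu}{1+2\alpha a}\in(0,1).$$

*(b) For every $\alpha>0$ and every random initialization, the probability that (2) converges to a bad critical point is zero.*

A random initialization has $p_0\neq0$ with probability one. So (a) is the almost sure convergence asserted by Gropp et al., and (b) is their Theorem 2 without the restriction on the step size. The dependence of $\alpha_R$ on $R$ cannot be removed (Appendix A.2).

*Proof (Theorem 2).* (a) Let $K$ be a sublevel set of $E$ containing the ball $\|w\|\le R$. Let $L\ge1$ bound $\|\nabla^2\ell\|$ on the compact set $\{w-t\nabla\ell(w):w\in K,\ 0\le t\le1\}$, and put $\alpha_R=1/L$. If $w^k\in K$, Taylor's theorem gives

$$E_{k+1}\le E_k-\alpha\Big(1-\frac{\alpha L}{2}\Big)\|\nabla\ell(w^k)\|^2\le E_k-\frac\alpha4\|\nabla\ell(w^k)\|^2 .$$

Thus all iterates stay in $K$. Set $m_k=1-2\alpha s_k\le1+2\alpha a$. By (5) and Lemma 1,

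$$p_{k+1}=m_k\,p_k,\qquad 0\le E_{k+1}\le(m_k-\alpha\mu)\,E_k .$$

If $E_k>0$, the second relation forces $m_k>0$. If $E_k=0$, then $s_k=0$ and $m_k=1$. Hence $p_k$ keeps the sign of $p_0$, and we may divide:

$$\frac{E_{k+1}}{|p_{k+1}|}\le\Big(1-\frac{\alpha\mu}{m_k}\Big)\frac{E_k}{|p_k|}\le\rho\,\frac{E_k}{|p_k|}.$$

This proves the bound with $C_R=\max_K|p|$. Every limit point of the bounded sequence $w^k$ is therefore a zero of $E$, and the sign of $p_k$ leaves only $\operatorname{sign}(p_0)\,v$.

(b) Each $p_k$ is a polynomial in $w^0$, and it is nonzero at the fixed point $w^0=v$. The zero set of a nonzero polynomial has Lebesgue measure zero, so almost surely $p_k\ne0$ for all $k$. Suppose such a sequence converges to a bad critical point. By Theorem 1, $p_k\to0$ and eventually $s_k<0$. But then $|p_{k+1}|=(1-2\alpha s_k)|p_k|>|p_k|>0$ for all large $k$, a contradiction. ∎

**Recovering the plane.** It remains to relate $v$ to the data. Let $x_i=y_i+\varepsilon_i$, where the $y_i$ span a hyperplane $\mathcal H$ through the origin and $\|\varepsilon_i\|<\epsilon$. Let $X$ and $Y$ be the matrices with rows $x_i^T$ and $y_i^T$, and put

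$$\delta=\sqrt N\,\epsilon,\qquad \sigma=\min\{\|Yz\|:z\in\mathcal H,\ \|z\|=1\}>0 .$$

The following lemma does not assume (3).

**Lemma 2.** *We have $\lambda_1\le\delta^2$, and $\|u-n\|\le3\delta/\sigma$ for a unit normal $n$ of $\mathcal H$. If $2\delta<\sigma$, then $\lambda_1<\lambda_2$.*

*Proof (Lemma 2).* Choose $n$ with $c=u^Tn\ge0$, and let $P$ be the orthogonal projection onto $\mathcal H$. Since $\|X-Y\|\le\delta$ and $Yn=0$, we have $\sqrt{\lambda_1}=\|Xu\|\le\|Xn\|\le\delta$. Therefore

$$\sigma\|Pu\|\le\|Yu\|\le2\delta, \tag{6}$$

and $\|u-n\|^2=2(1-c)\le2(1-c^2)=2\|Pu\|^2\le8\delta^2/\sigma^2$. If $\lambda_1=\lambda_2$, then $u$ can be chosen in $\mathcal H$, and (6) gives $\sigma\le2\delta$. ∎

So (3) holds whenever $2\delta<\sigma$ and $\delta^2<2\lambda$. Since $1-\|v\|\le1-\|v\|^2=\lambda_1/(2\lambda)$,

$$\|v-n\|\le\frac{N\epsilon^2}{2\lambda}+\frac{3\sqrt N\,\epsilon}{\sigma}.$$

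The limit model $\pm v^Tx$ of Theorem 2 thus differs from the signed distance function $\pm n^Tx$ by $O(\epsilon)\|x\|$. This completes the proof of plane reproduction.

## 5. Conclusions

Plane reproduction follows from comparing two multipliers. A gradient step scales $p$ by $1-2\alpha s$, and it scales the excess loss by at most that number minus $\alpha\mu$. This one comparison covers both the escape from saddles and the final approach to the minimum. It depends on the exact quartic form of (1), and we make no claim about nonlinear networks.

## A. Additional theory

### A.1 Plane reproduction for the gradient flow

Theorem 3 of Gropp et al. treats the flow $\dot w=-\nabla\ell(w)$ for exactly planar data. Lemma 1 covers noisy data as well.

**Theorem 3.** *Assume (3). If $p(w(0))\ne0$, the flow converges to $\operatorname{sign}(p(w(0)))\,v$, and $E(w(t))=O(e^{-4\mu t})$.*

*Proof (Theorem 3).* The flow stays in a compact sublevel set of $E$, so it exists for all $t\ge0$. By (5), $\dot p=-2sp$, so $p$ never vanishes. By Lemma 1, $\dot E\le-(8s+4\mu)E$. Hence

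$$\frac{d}{dt}\frac{E}{p^4}=\frac{\dot E+8sE}{p^4}\le-4\mu\,\frac{E}{p^4}.$$

Since $p$ is bounded, $E=O(e^{-4\mu t})$, and the sign of $p$ determines the limit. ∎

### A.2 The step size must depend on the radius

Fix $\alpha>0$ and suppose $\alpha s_k\ge3/2$. By (5), $w^{k+1}=\big((1-2\alpha s_k)I-2\alpha B\big)w^k$. This matrix is symmetric with all eigenvalues at most $-2$. So $\|w^{k+1}\|\ge2\|w^k\|$, and the condition persists at the next step. Every sufficiently distant initialization therefore diverges; H. Chen et al. (2023, Section 3.2) give a similar example.

Consequently, no fixed step gives almost sure convergence from a distribution with unbounded support. The statement that does hold for such a distribution and a fixed step is the avoidance in Theorem 2(b).
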